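# Incentivized Learning Without Learning the Agent: A Reduction for All Structured Principal-Agent Bandit Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal faces a bandit problem whose $K$ arms are pulled by a greedy agent. The agent has private preferences, and the principal can pay him to change his choice. Existing algorithms learn these preferences, so they need at least $K$ rounds or a parametric model of the agent. We show that neither is necessary. Let the principal's mean rewards lie in an arbitrary known class, and let the agent's rewards have no structure at all. If $V_T$ is the minimax regret of a principal who is told the agent's rewards, then the minimax regret of the game lies between $V_T$ and $O(\log^5(KT))\,(V_T+\sqrt T)$. The proof is a black-box reduction that discards offers without ever making them, by replaying a bandit algorithm on stored data. A companion reduction handles sample complexity under arbitrary feedback. We also show that the comparison fails agent by agent, and that incentives on many arms at once are indispensable.

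## 1 Introduction

Many learners act only through someone else. A health authority learns about a treatment when physicians prescribe it, and a regulator learns about a technology when firms adopt it. The options are often too numerous to try one by one. The learner may have a good model of her own benefit, such as a dose-response curve, but she rarely has one for the other party's private costs.

Scheid et al. (2024a), following Dogan et al. (2023), study this situation as a repeated principal-agent bandit game. They show that acting through a greedy agent adds little to the regret in two cases. With $K$ arms, one binary search per arm costs $O(K\log T)$. When both players have linear rewards in dimension $d$, a multidimensional search costs $O(d\log(dT))$. In both cases the principal can afford to learn the agent, because he is no more complex than her own problem.

We ask whether the conclusion survives when she cannot. Suppose that $K$ is much larger than $T$, that the principal's rewards have some structure, and that the agent's rewards are $K$ arbitrary numbers. A principal who knew these numbers could use all of them to plan her experiments. An uninformed principal will never see most of the arms pulled. How much does she lose?

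The paper makes three contributions.

- **Regret.** For every class of mean rewards, the uninformed principal matches the minimax regret of the informed one, up to an additive $\sqrt T$ and a factor $O(\log^5(KT))$ (Theorem 1 and Corollary 1). The reduction, `REPLAY`, accepts any algorithm for the informed problem. Its overhead does not depend on the size or dimension of the class.
- **General feedback.** For the task of finding a near-optimal incentive, the overhead is polylogarithmic under any observation model (Theorem 2).
- **Lower bounds.** On a particular family of agents, being informed can reduce the regret from $T/4$ to $O(\log^2T)$. Also, incentives on a single arm, which suffice in the multi-armed setting of Scheid et al. (2024a), force regret $\Omega(\min\{K,T\})$ (Section 5).

## 2 Related Work

The closest work is Scheid et al. (2024a). Their multi-armed reduction is also black-box, but its overhead is linear in $K$. Their contextual result requires a linear agent. It allows changing action sets, which we do not consider. Later papers vary the agent's behavior: Scheid et al. (2024b) and Liu and Ratliff (2025) treat learning agents, and Liu et al. (2025) treat adversarial arrivals. Their bounds are polynomial in the number of arms unless the agents are linear or their possible responses are known.

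Roth et al. (2016) optimize from revealed preferences without estimating the follower, under concavity assumptions. Online contract design allows arbitrary action sets but hides the action, and its regret exponent deteriorates with the number of outcomes (Zhu et al., 2023; Ai et al., 2026).

For structured bandits without an agent, general bounds come from the eluder dimension (Russo and Van Roy, 2013) and the decision-estimation coefficient (Foster et al., 2021). These bounds are not tight for all classes, and Brukhim et al. (2025) show that no combinatorial dimension characterizes bandit learnability. We therefore compare the informed and uninformed problems directly, without computing the value of either.

Our proof borrows several ideas. Its outer loop is the reweighting scheme of Clarkson (1995). The step from inferring points of a sample to inferring much of the population follows Kane et al. (2017). Bounding the information that an output carries about independent selection bits is in the spirit of Steinke and Zakynthinou (2020). Reward tapes are standard (Lattimore and Szepesvári, 2020, Section 4.6). To our knowledge, the replay score and the quantile argument of Lemma 2 are new.

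## 3 Structured Principal-Agent Learning

**Setup.** There are $K\ge2$ arms and $T\ge2$ rounds, and we write $\Lambda=\log(KT)$. The agent has a fixed private reward vector $s\in[0,S]^K$, where $S\ge2$ is known. The principal has unknown mean rewards $\theta\in\Theta$, where $\Theta\subseteq[0,1]^K$ is any known nonempty set.

In round $t$ the principal posts $\pi(t)\in\mathbb R_+^K$. The agent chooses
$$A_t\in\arg\max_a\{s_a+\pi_a(t)\},$$
with arbitrary tie-breaking. The principal sees $A_t$, receives a fresh reward with law $\nu_{\theta_{A_t}}$, and pays $\pi_{A_t}(t)$.

**Assumption 1.** The family $(\nu_v)_{v\in[0,1]}$ is known, $\nu_v$ is $1$-subgaussian with mean $v$, and $\mathrm{TV}(\nu_v,\nu_{v'})\le|v-v'|$.

Bernoulli and unit-variance Gaussian rewards qualify. Arbitrary unknown reward laws on $[0,1]$ are covered too, since a reward $X$ can be replaced by a Bernoulli draw with mean $X$.

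**Optimal incentives.** The least incentive at which the agent may choose $a$ is $\pi^\star_a=\max_bs_b-s_a$. The vector $\pi^\star$ ranges over
$$\mathcal C=\{c\in[0,S]^K:\min_ac_a=0\}.$$
With $\mu^\star=\max_a(\theta_a-\pi_a^\star)\in[0,1]$, the regret is
$$\mathfrak R(T)=\mathbb E\sum_{t=1}^T\big(\mu^\star-\theta_{A_t}+\pi_{A_t}(t)\big).$$
Every summand is nonnegative, because $\pi_{A_t}(t)\ge\pi^\star_{A_t}$.

**The informed problem.** For a known cost vector $c\in\mathcal C$, consider a learner who pulls arms directly and pays $c_a$ for arm $a$. Her regret is
$$T\max_a(\theta_a-c_a)-\mathbb E\sum_{t=1}^T(\theta_{A_t}-c_{A_t}).$$
Let $V_T(c)$ be its minimax value over $\Theta$, and let $V_T=\sup_{c\in\mathcal C}V_T(c)$.

The reduction takes algorithms $(\mathrm{Alg}_c)_{c\in\mathcal C}$ for these problems, together with numbers $\rho(c)$ that bound their regrets uniformly over $\Theta$. Both are assumed measurable in $c$.

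**Offers.** An *offer* is a pair $x=(a,\gamma)$, with utility $u(x)=\theta_a-\gamma$. It is *sufficient* if $\gamma\ge\pi_a^\star$, and then $u(x)\le\mu^\star$. Let $\eta=1/(100T)$. To *play* a sufficient offer is to post $\gamma+\eta$ on $a$ alone, which forces the agent to choose $a$.

The principal begins by posting nothing, which reveals an arm $a_0$ with $\pi^\star_{a_0}=0$. She draws $U$ uniformly in $(0,1)$ and sets
$$\mathcal X=[K]\times\{(k+U)\eta:\ k=0,\dots,1/\eta\}.$$
Let $\mathcal B$ be the unknown set of sufficient offers in $\mathcal X$. She cannot afford to list $\mathcal B$, but she can sample from it.

**Lemma 1.** *For almost every $U$ and any positive weights $\lambda$ on $\mathcal X$, the principal can draw an offer from*
$$q(x)=\lambda(x)\mathbf 1\{x\in\mathcal B\}/\lambda(\mathcal B)$$
*in $\lceil\log_2|\mathcal X|\rceil$ rounds, each with regret at most $3$.*

**Stages and phases.** A *stage* uses a regret budget $W\ge\sqrt T$ and the parameters
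$$p=\frac1{100\Lambda},\quad D=3000W,\quad m=\Big\lceil\frac D{p^2}\Big\rceil,\quad R=\Big\lceil\frac{\log(100m)}{p^2}\Big\rceil,\quad J=\big\lceil10\log(|\mathcal X|T^3)\big\rceil.\tag{1}$$
It is divided into *phases*. A phase starts from a sufficient offer $y$, called the incumbent, and two numbers $L\ge0$ and $w\in(0,1]$. This state, and the phase, are *sound* if
$$L\le u(y)\quad\text{and}\quad\mu^\star\le L+w.$$
Put $\ell=L+3w/4$ and $n=\lceil1000W/w\rceil$. The phase aims either to find an offer with utility at least $L+w/4$, or to conclude that $\mu^\star\le\ell$.

**Bandit runs.** The principal keeps offers in *slots*. There are $m$ *pool slots*, indexed by $[m]$. There are also $K+1$ *permanent slots*, which hold $y$, $(a_0,0)$, and $(a,S)$ for each $a\ne a_0$.

Given $G\subseteq[m]$, call a slot active if it is permanent or belongs to $G$. Let $c^G_a$ be the smallest payment for arm $a$ among active slots. Then $c^G\in\mathcal C$, and $c^G\ge\pi^\star$ when all offers are sufficient. The pool is *admissible* if $\rho(c^G)\le W$ for every $G\subseteq[m]$.

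Each slot has an independent *tape* of i.i.d. rewards from its arm. A *run on $G$* executes the first $n$ steps of $\mathrm{Alg}_{c^G}$ with a fresh random seed. A pull of arm $a$ is *charged* to the active slot attaining $c_a^G$, with ties broken by a fixed order of the slots. The $k$-th pull charged to a slot is answered by the $k$-th entry of its tape. Let $N_j(G)$ be the number of pulls charged to slot $j$.

Several runs may share the same tapes. The principal spends a real round, playing the slot's offer, only when an entry is read for the first time.

**The replay score.** The central step assigns a score to every offer in $\mathcal X$, including those that were never sampled.

Pick $I$ uniformly in $[m]$ and set slot $I$ aside. A *random subset* contains each element of $[m]\setminus\{I\}$ independently with probability $p$. Execute runs on independent random subsets $G_1,\dots,G_{R+1}$, all on one new set of tapes. Writing $\vee$ for the coordinatewise maximum over slots other than $I$, let
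$$B=N(G_1)\vee\dots\vee N(G_R),\qquad M=B\vee N(G_{R+1}).$$
Exactly $M_j$ entries of tape $j$ have now been revealed.

For $x=(a,\gamma)\in\mathcal X$, imagine placing $x$ in slot $I$ with a *synthetic* tape drawn from $\nu_{\min\{1,\ell+\gamma\}}$. Let $N^x$ denote the counts of a run with this modification. Hold $B$ and the tapes of all other slots fixed, and define for each count vector $k$
$$P(k)=\Pr\big(B\vee N(G)=k\big),$$
$$P_x(k)=\Pr\big(B\vee N^x(G\cup\{I\})=k,\ \ N_I^x(G\cup\{I\})<n/2\big).$$
These probabilities are over a fresh random subset $G$, the seed and the synthetic tape. The score is
$$h(x)=\min\{1,\ P_x(M)/P(M)\}\tag{2}$$
if the pool with $x$ in slot $I$ is admissible, and $h(x)=0$ otherwise.

Computing $h$ takes no further rounds and no knowledge of $\theta$. Indeed, a simulated run that asks for more than $M_j$ entries of some tape $j\ne I$ contributes nothing to $P(M)$ or $P_x(M)$, so it can be aborted.

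A high score says that, had $x$ been available with utility $\ell$, the algorithm could well have collected the same data and given $x$ fewer than half of its pulls. This is evidence that $x$ is not an improvement. The synthetic tape deals with algorithms that try every offer briefly. The baseline $B$ deals with algorithms whose counts change erratically when one offer is added.

---

**Algorithm 1: `REPLAY`**

1. Find $a_0$, draw $U$, and set $W=\sqrt T$.
2. Start a stage with the parameters (1), $y=(a_0,0)$, $L=0$ and $w=1$. If $m>T$, go to step 4.
3. While $n=\lceil1000W/w\rceil\le T$, run a phase. Set $\lambda\equiv1$ and repeat the following *epoch* at most $J$ times.
   - (a) Fill the pool with $m$ independent draws from $q$. If it is not admissible, double $W$ and go to step 2 (a *restart*).
   - (b) Compute $h$, and multiply each $\lambda(x)$ by $1-h(x)/2$.
   - (c) Execute a run on $[m]$ with new tapes. Let $z=(a,\gamma)$ be the offer charged at a uniformly random step. Play $z$ for $n'=\lceil128w^{-2}\log(2JT^3)\rceil$ more rounds, with average reward $\hat\theta$. If $\min\{1,\hat\theta\}-\gamma\ge L+3w/8$, set $y\leftarrow z$ and $L\leftarrow L+w/4$, and end the phase (a *success*).

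   At the end of the phase, set $w\leftarrow3w/4$.
4. Play $y$ until the horizon.

---

**Regret analysis.** The first fact we need is that a typical offer gets a high score. No stability is required of the subroutine.

**Lemma 2.** *In a sound phase, fix any admissible pool $(x_1,\dots,x_m)$ of sufficient offers. Then $\mathbb E\,h(x_I)\ge0.65$.*

An offer of utility close to $\ell$ that beats the whole pool gets a low score instead. Its relative weight therefore grows until a good offer is sampled.

**Lemma 3.** *Conditionally on the past, a sound phase ends without a restart and leaves an unsound state with probability at most $2T^{-3}$.*

**Theorem 1.** *Under Assumption 1, there is a universal constant $C$ such that, for every class $\Theta$, every $\theta\in\Theta$ and every agent, `REPLAY` satisfies*
$$\mathfrak R(T)\le C\log^5(KT)\Big(\sqrt T+\sup_{c\in\mathcal C,\ c\ge\pi^\star}\rho(c)\Big).$$

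The supremum ranges over agents who are at least as costly to persuade as the true one. Call $\mathcal D\subseteq\mathcal C$ *upward closed* if $c\in\mathcal D$ and $c\le c'\in\mathcal C$ imply $c'\in\mathcal D$.

**Corollary 1.** *For every $\Theta$ there is one policy such that, for every nonempty upward closed $\mathcal D$, its worst-case regret over $\theta\in\Theta$ and $\pi^\star\in\mathcal D$ is*
$$O(\log^5(KT))\Big(\sqrt T+\sup_{c\in\mathcal D}V_T(c)\Big).$$
*Every policy has worst-case regret at least $\sup_{c\in\mathcal D}V_T(c)$. In particular, the minimax regret of the game lies between $V_T$ and $O(\log^5(KT))(V_T+\sqrt T)$.*

Here are three instances. The notation $\tilde O$ hides powers of $\log(KT)$.

**Corollary 2.** *Against an arbitrary agent, the principal can guarantee regret*

1. *$\tilde O(\sqrt{(d+1)T})$, where $d$ is the dimension of the span of $\Theta$ restricted to the unknown set of arms $\{a:\pi^\star_a\le1\}$;*
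2. *$\tilde O(T^{2/3})$, if $\theta_a$ is nondecreasing in $a$;*
3. *$\tilde O(T^{(d+1)/(d+2)})$ for fixed $d$, if the arms are points of $[0,1]^d$ and $\theta$ is $1$-Lipschitz.*

The reduction also shows that the difficulty of the game is already present in small sets of arms.

**Corollary 3.** *There is a universal $C$ with the following property. Suppose that $W_0\ge\sqrt T$, and that $V_T(c)\le W_0$ for every $c\in\mathcal C$ with at most $C\Lambda^2W_0$ entries below $S$. Then the minimax regret of the game, and hence $V_T$, is at most $C\Lambda^5W_0$.*

Appendix A contains the proofs for this section.

## 4 Principal-Agent Learning with General Feedback

We now drop Assumption 1. A *model* specifies a value vector $\theta\in[0,1]^K$ and, for each arm, a law on an arbitrary observation space. The principal sees an independent draw from the law of the chosen arm. For instance, arms may be policies and observations may be trajectories. The true model belongs to an arbitrary known class.

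**Theorem 2.** *Let $\varepsilon\in(0,1)$ and $\delta\in(0,1/20]$. Suppose that for each $c\in\mathcal C$ some algorithm makes $n$ pulls, the last of which is $\varepsilon$-optimal for $\theta-c$ with probability at least $1-\delta$ under every model. Then, against any agent, the principal can use*
$$O\Big(n\log^3\frac{Kn}{\varepsilon\delta}\Big)$$
*rounds to output a sufficient offer whose utility is at least $\mu^\star-3\varepsilon$ with probability at least $1-2\delta$.*

Conversely, an informed learner can simulate the agent. The two sample complexities therefore agree up to this factor and constant changes in $\varepsilon$ and $\delta$. Appendix B proves the theorem.

## 5 Lower Bounds

One might hope to replace the supremum in Theorem 1 by $\rho(\pi^\star)$, by learning just enough about the agent to imitate the informed algorithm. This is impossible.

**Proposition 1.** *Let $S\ge T$ and let rewards be Bernoulli. There are a class $\Theta$ with $K=O(T\log T)$ arms and a set $\mathcal D\subset\mathcal C$ such that $V_T(c)=O(\log^2T)$ for all $c\in\mathcal D$, while every policy has regret at least $T/4$ for some $\theta\in\Theta$ and some agent with $\pi^\star\in\mathcal D$.*

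The sampling step posts incentives on many arms at once. This is necessary as well.

**Proposition 2.** *There is a singleton class $\Theta$, for which $V_T=0$, such that any policy that posts positive incentives on at most $k$ arms per round has worst-case regret at least $\frac14\min\{T,\lfloor(K-1)/(2k)\rfloor\}$.*

Both are proved in Appendix C.

## 6 Conclusion and Possible Extensions

Whenever the informed minimax regret is at least of order $\sqrt T$, the private information of a greedy agent changes it by only logarithmic factors. This holds whatever the structure of the principal's rewards, and even when the agent's preferences cannot be learned within the horizon.

**Sharper overhead.** We have not optimized the exponent $5$ or the constants. We do not know whether the dependence on $\log K$ or the additive $\sqrt T$ is necessary. We also do not know whether the regret comparison holds under the general feedback of Section 4.

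**Computation.** The reduction is statistical. Evaluating the score and checking admissibility may take exponential time, and efficient versions for specific classes would be useful.

**Other agents.** Our agent is greedy and has fixed rewards. It remains open whether a similar comparison holds for agents who learn or who act strategically.

## References

Ai, R., Simchi-Levi, D., and Zhong, H. Minimax-optimal online contract design with unrestricted bounded contracts. arXiv:2609.20353, 2026.

Brukhim, N., Pacchiano, A., Dudík, M., and Schapire, R. On the hardness of bandit learning. *COLT*, 2025.

Clarkson, K. L. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2), 1995.

Dogan, I., Shen, Z.-J. M., and Aswani, A. Repeated principal-agent games with unobserved agent rewards and perfect-knowledge agents. arXiv:2304.07407, 2023.

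Foster, D. J., Kakade, S. M., Qian, J., and Rakhlin, A. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

Kane, D. M., Lovett, S., Moran, S., and Zhang, J. Active classification with comparison queries. *FOCS*, 2017.

Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.

Liu, J., Maiti, A., Tajdini, A., Jamieson, K., and Ratliff, L. J. Learning to incentivize in repeated principal-agent problems with adversarial agent arrivals. *ICML*, 2025.

Liu, J. and Ratliff, L. J. Principal-agent bandit games with self-interested and exploratory learning agents. *ICML*, 2025.

Roth, A., Ullman, J., and Wu, Z. S. Watch and learn: Optimizing from revealed preferences feedback. *STOC*, 2016.

Russo, D. and Van Roy, B. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

Scheid, A., Tiapkin, D., Boursier, E., Capitaine, A., El Mhamdi, E. M., Moulines, E., Jordan, M. I., and Durmus, A. Incentivized learning in principal-agent bandit games. *ICML*, 2024a.

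Scheid, A., Capitaine, A., Boursier, E., Moulines, E., Jordan, M. I., and Durmus, A. Learning to mitigate externalities: The Coase theorem with hindsight rationality. *NeurIPS*, 2024b.

Steinke, T. and Zakynthinou, L. Reasoning about generalization via conditional mutual information. *COLT*, 2020.

Zhu, B., Bates, S., Yang, Z., Wang, Y., Jiao, J., and Jordan, M. I. The sample complexity of online contract design. *EC*, 2023.

## A Regret Bound for the Structured Setting

### A.1 Technical lemmas

**Proof of Lemma 1.** Almost surely, no payment in $\mathcal X$ equals any $\pi_a^\star$. Given $Y\subseteq\mathcal X$, post on each arm the largest payment that $Y$ contains for it, or zero if there is none.

If $Y$ meets $\mathcal B$, some arm has $\pi_a-\pi_a^\star>0$, so the chosen arm carries a positive incentive. Otherwise every incentivized arm has $\pi_a-\pi_a^\star<0$ and is strictly worse for the agent than $a_0$, so the chosen arm carries none. One round thus decides whether $Y$ meets $\mathcal B$, with regret at most $2+\eta$.

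Sort $\mathcal X$ by independent exponential variables with rates $\lambda(x)$. The set $\mathcal B$ is nonempty, and its first element in this order has law $q$. A binary search over prefixes finds it. ∎

We next record some bounds. A phase is executed only if $m\le T$ and $n\le T$. Hence
$$T>10^7,\quad w\ge1000W/T,\quad nw\le1001W,\quad p\le0.01,\quad 3\le D\le p^2m.\tag{3}$$

Fix an admissible pool of sufficient offers and a set $G\subseteq[m]$. Let $u_j$ be the utility of the offer in slot $j$, and let $u_G$ be the largest utility of an active slot. Even when tapes are shared, each run is marginally distributed as the first $n$ steps of $\mathrm{Alg}_{c^G}$ on the true instance. Therefore
$$\mathbb E\sum_jN_j(G)(u_G-u_j)\le W.\tag{4}$$
The incumbent is always active, so
$$\mathbb E\sum_jN_j(G)(\mu^\star-u_j)\le W+n(\mu^\star-u(y)).\tag{5}$$
In a sound phase, $\mu^\star-u(y)\le w$ and $|\mu^\star-\ell|\le w$. Since $u_j\le\mu^\star$, this gives
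$$\mathbb E\sum_jN_j(G)\,|u_j-\ell|\le W+2nw\le D.\tag{6}$$

Finally, let $\mathcal G$ be generated by the pool, $I$, $B$ and the tapes of the slots other than $I$. Given $\mathcal G$, the vector $M$ has law $P$. So whenever the pool with $x$ in slot $I$ is admissible,
$$\mathbb E[h(x)\mid\mathcal G]=\sum_k\min\{P(k),P_x(k)\}.\tag{7}$$

**Proof of Lemma 2.** Let $\omega$ denote the true tapes of all slots, including the one set aside. It is independent of $I$. For the analysis, let $H$ contain each element of $[m]$ independently with probability $p$, and write $N=N(H)$.

*Step 1: the counts rarely exceed their quantiles.* Fix $\omega$. For $j\in[m]$, let $\phi_j$ be the largest integer in $\{0,\dots,n\}$ such that
$$\Pr(N_j\ge\phi_j\mid\omega,\ i\notin H)\ge p^2\quad\text{for every }i\in[m]\setminus\{j\}.\tag{8}$$
Set $\phi_j=0$ for permanent slots.

For $j\in[m]$, maximality gives some $i\ne j$ with $\Pr(N_j>\phi_j\mid\omega,\ i\notin H)<p^2$. Moreover, $N_j>\phi_j$ requires $j\in H$. Hence
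$$\Pr(N_j>\phi_j\mid\omega)\le p^2+\Pr(i\in H,\ j\in H)=2p^2.$$
A slot with payment $S$ has $u_j\le-1$, so $|u_j-\ell|\ge1$. By (6), such slots receive at most $D$ pulls in expectation. There are two other permanent slots. Averaging over $\omega$, the expected number of slots with $N_j>\phi_j$ is at most $2p^2m+D+2$.

*Step 2: a typical slot has little influence on the excess.* Let $Z_j=\max\{N_j,\phi_j\}$ for every slot $j$. Given $\omega$, encode $Z$ by listing the pairs $(j,N_j)$ with $N_j>\phi_j$, followed by an end symbol. This is a prefix-free code over an alphabet of size $(m+K+1)n+1\le(KT)^2$. By Step 1 and (3), the conditional Shannon entropy satisfies
$$\operatorname{Ent}(Z\mid\omega)\le2\Lambda(2p^2m+D+3)\le8\Lambda p^2m.$$

Let $\tau_i(\omega)$ be the total variation distance between the laws of $Z$ given $(\omega,\ i\in H)$ and given $(\omega,\ i\notin H)$. By Pinsker's inequality, for fixed $\omega$ the mutual information between $Z$ and $\mathbf 1\{i\in H\}$ is at least
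$$2p\big((1-p)\tau_i\big)^2+2(1-p)(p\tau_i)^2=2p(1-p)\tau_i^2\ge p\tau_i^2.$$
The $m$ indicators are independent given $\omega$, so these informations sum to at most the entropy of $Z$. Thus
$$pm\,\mathbb E\tau_I^2\le\operatorname{Ent}(Z\mid\omega).\tag{9}$$
It follows that $\mathbb E\tau_I\le\sqrt{8\Lambda p}=\sqrt{0.08}<0.29$.

*Step 3: the baseline dominates the quantiles.* Given $\omega$ and $I=i$, the first $R$ runs are independent, and each $G_r$ has the law of $H$ given $i\notin H$. By (8), each pool slot $j\ne i$ has $B_j<\phi_j$ with probability at most $(1-p^2)^R\le1/(100m)$. So with probability at least $0.99$, we have $B_j\ge\phi_j$ for all slots $j\ne I$. For such a $B$, the vector $B\vee N$ equals $B\vee Z$ and is a function of $Z$.

Let $P^+$ be the law of $B\vee N(G\cup\{I\})$ given $\mathcal G$, where $G$ is a fresh random subset and slot $I$ uses its true tape. If we also condition on that tape, the distance between this law and $P$ is at most $\tau_I$ on the event above. Convexity of total variation gives
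$$\mathbb E\,\mathrm{TV}(P,P^+)\le0.29+0.01=0.3.$$

*Step 4: the synthetic tape is rarely noticed.* By Assumption 1, couple the true and synthetic tapes of $x_I$ as independent pairs of entries, each pair differing with probability at most $|u_I-\ell|$. Let $F$ be the event that the true run on $G\cup\{I\}$ reads a differing entry or has $N_I\ge n/2$. Off $F$, the true and synthetic runs coincide and $N_I<n/2$. Hence
$$\sum_k\big(P^+(k)-P_{x_I}(k)\big)_+\le\Pr(F\mid\mathcal G).$$

Given $I$, whether the true run reads the $r$-th entry of tape $I$ is independent of the $r$-th pair. Given $I=i$, the set $G\cup\{I\}$ has the law of $H$ given $i\in H$. Also $N_i(H)=0$ when $i\notin H$. A union bound, Markov's inequality and (6) yield
$$\Pr(F)\le\frac1{pm}\,\mathbb E\sum_{i\in[m]}N_i(H)\Big(|u_i-\ell|+\frac2n\Big)\le\frac{D+2}{pm}\le2p\le0.02.$$

By (7),
$$\mathbb E\,h(x_I)=1-\mathbb E\sum_k\big(P(k)-P_{x_I}(k)\big)_+\ge1-0.3-0.02\ge0.65.\qquad∎$$

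**Proof of Lemma 3.** Each estimate $\min\{1,\hat\theta\}$ errs by more than $w/8$ with probability at most $2e^{-n'w^2/128}\le1/(JT^3)$. So, outside an event of probability $T^{-3}$, a success has $u(z)\ge L+w/4$ and leaves a sound state. A phase without success leaves a sound state if $\mu^\star\le\ell$.

Assume therefore that $\mu^\star>\ell$. Say that an epoch *continues* if it has neither a restart nor a success. We must show that all $J$ epochs continue with probability at most $T^{-3}$.

Let $a^\star$ attain $\mu^\star$. Since $\pi^\star_{a^\star}<\theta_{a^\star}-\ell\le1$, there is $x^\star=(a^\star,\gamma^\star)\in\mathcal B$ with
$$\theta_{a^\star}-\ell<\gamma^\star\le\theta_{a^\star}-\ell+\eta.$$
Consider the potential $\Phi=\lambda(\mathcal B)/\lambda(x^\star)$. It is always at least $1$, and initially at most $|\mathcal X|$. With $\bar h=\sum_xq(x)h(x)$, an epoch multiplies it by
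$$\frac{1-\bar h/2}{1-h(x^\star)/2}\le\Big(1-\frac{\bar h}2\Big)\big(1+h(x^\star)\big)\le1-\frac{\bar h}2+h(x^\star).\tag{10}$$
Condition on the history before an epoch, and let $E$ be the event that its pool is admissible.

*The total weight falls.* Define $h$ also outside $E$, by imagining that step (b) is executed anyway. The function $h$ does not depend on the offer $x_I$ that was set aside. Draw an independent $x\sim q$, and let $E'$ be the event that the pool with $x$ in slot $I$ is admissible.

Exchanging $x$ and $x_I$ preserves the joint law, so Lemma 2 gives $\mathbb E[\mathbf 1_{E'}(1-h(x))]\le0.35$. Given $I$ and the other offers, $E$ and $E'$ are independent and equally likely, so $\Pr(E\setminus E')\le1/4$. Hence $\mathbb E[\mathbf 1_E(1-\bar h)]\le0.6$, and
$$\mathbb E[\mathbf 1_E(1-\bar h/2)]\le0.8.\tag{11}$$

*The weight of $x^\star$ hardly falls.* Fix an admissible pool and distinguish two cases.

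Suppose first that some slot has utility at least $\ell-w/8$. By (4), $\mathbb E[u_{[m]}-u(z)]\le W/n\le w/1000$. By Markov's inequality, $u(z)\ge\ell-w/4=L+w/2$ with probability at least $0.992$. An accurate estimate then yields a success. The epoch thus continues with probability at most $0.01$.

Suppose next that every slot has utility below $\ell-w/8$, and fix $I$. If the pool with $x^\star$ in slot $I$ is not admissible, then $h(x^\star)=0$. Otherwise, (7) gives
$$\mathbb E\,h(x^\star)\le\Pr\big(N^{x^\star}_I(G\cup\{I\})<n/2\big).$$
Replacing the synthetic tape by true rewards of $a^\star$ changes this probability by at most $n\eta\le0.01$. In the resulting run, every pull not charged to $I$ loses at least $w/8-\eta\ge w/10$ relative to $x^\star$. By (4), the expected number of such pulls is at most $10W/w\le n/100$. Their number exceeds $n/2$ with probability at most $0.02$.

In both cases,
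$$\mathbb E[h(x^\star)\mathbf 1\{\text{the epoch continues}\}]\le0.03.\tag{12}$$

By (10)–(12), the expectation of $\Phi\,\mathbf 1\{\text{all epochs so far continue}\}$ is multiplied by at most $0.83$ in each epoch. Since $\Phi\ge1$, all $J$ epochs continue with probability at most $|\mathcal X|\,0.83^J\le T^{-3}$. ∎

### A.2 Proof of Theorem 1

The first round and the surcharges $\eta$ cost at most $2$ in total, and we omit them. The remaining regret of each round is nonnegative. We may therefore analyze the algorithm as if the horizon never interrupted steps 1–3 and step 4 lasted $T$ rounds.

Condition on reaching a stage with budget $W$. If $m>T$, the stage costs at most $T<m=O(\Lambda^2W)$.

Otherwise, (3) shows that it has at most $4\log T$ phases. Its initial state is sound. By Lemma 3, it ever reaches an unsound state with probability at most $8T^{-3}\log T\le1/T$.

Consider an epoch, and write $g=\mu^\star-u(y)$. Conditionally on the past, its expected regret has three parts.

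- Sampling costs at most $3m\lceil\log_2|\mathcal X|\rceil=O(\Lambda^3W)$, by Lemma 1.
- The runs take place only if the pool is admissible. By (5), they cost at most $(R+2)(W+ng)$. Reusing tape entries only removes nonnegative terms.
- Testing $z$ costs at most $(n'/n)(W+ng)$, again by (5). Since $1/w\le T/W\le W$, we have $n'/n=O(\Lambda)$.

As $R=O(\Lambda^3)$ and $n\le1001W/w$, the epoch costs $O(\Lambda^3W(1+g/w))$.

In a sound state, $g\le w$. In any state, $g\le2$, because a success requires $\gamma\le1$. Also $1/w\le T$. Hence the expectation of $g/w$ on the event that a given epoch is reached is at most $1+2T\cdot T^{-1}=3$. There are at most $4J\log T=O(\Lambda^2)$ epochs, so together they cost $O(\Lambda^5W)$.

Step 4 is reached with $w<1000W/T$, so it costs at most $1000W+2$ in expectation. The whole stage costs $O(\Lambda^5W)$.

Let $\bar\rho=\sup\{\rho(c):c\in\mathcal C,\ c\ge\pi^\star\}$. Sampled pools satisfy $c^G\ge\pi^\star$, so a restart can happen only when $W<\bar\rho$. The budgets double, and none exceeds $\max\{\sqrt T,2\bar\rho\}$. Summing over stages proves the theorem. ∎

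### A.3 Proofs of the corollaries

**Corollary 1.** Replacing $c$ by $c'$ changes the regret of any fixed algorithm by at most $2T\|c-c'\|_\infty$. We can therefore choose $\mathrm{Alg}_c$ and $\rho(c)\le V_T(c)+1$ constant on the cells of a fine finite partition of $\mathcal C$. Theorem 1 gives the upper bound.

For the lower bound, a learner who knows $c$ can simulate any policy against the agent $s_a=S-c_a$, with a fixed tie-breaking rule. She pays no more than that policy does, so her regret is no larger. ∎

**Corollary 2.** We use two bounds from Lattimore and Szepesvári (2020), for $1$-subgaussian rewards with bounded means. UCB on $k$ arms has regret $O(\sqrt{kT\log T}+k)$ (their Theorem 7.2). Phased elimination on $K$ arms with linear means in dimension $d$ has regret $O(\sqrt{dT\log(KT)})$ (their Theorem 22.1).

In the informed problem, first discard the arms with $c_a>1$, which are worse than a free arm.

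1. If $c\ge\pi^\star$, the remaining arms have $\pi_a^\star\le1$. On them, $\theta-c$ lies in a known subspace of dimension at most $d+1$. Use phased elimination.
2. Group the remaining arms by $\lfloor c_a/\varepsilon\rfloor$ and keep the highest arm in each group. This loses at most $\varepsilon$ per round. Use UCB with $\varepsilon=T^{-1/3}$.
3. Keep the cheapest remaining arm in each cube of side $\varepsilon$. This loses $O(\varepsilon)$ per round. Use UCB with $\varepsilon=T^{-1/(d+2)}$.

Apply Theorem 1 in each case. ∎

**Corollary 3.** Take $\rho\le V_T(\cdot)+1$. Every vector $c^G$ has at most $m+2=O(\Lambda^2W)$ entries below $S$. The first budget that reaches $W_0+1$ is at most $4W_0$. For $C$ large enough, every pool is admissible at that budget, so it is never doubled. The bound per stage in Section A.2 completes the proof. ∎

## B Sample Complexity for General Feedback

**Proof of Theorem 2.** Use the grid step $\eta=1/\lceil1/\varepsilon\rceil$ and omit the incumbent slot. Take $p=1/2$ and an integer $m=O(n\log(Kn))$ with $m\ge8n\log(K+m)$. Starting from $\lambda\equiv1$, perform $J=\lceil5\log(|\mathcal X|/\delta)\rceil$ epochs.

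In each epoch, sample a pool from $q$ and set aside a uniform slot $I$. Execute one run on a random subset, with new tapes. Let $M$ be its count vector over all slots, so that $M_I=0$. For vectors $k$ with $k_I=0$, holding the tapes fixed, define
$$P(k)=\Pr(N(G)=k),\qquad P_x(k)=\Pr(N^x(G\cup\{I\})=k).$$
No synthetic tape is needed, because a simulated run is aborted once it charges slot $I$. Define $h$ by (2), without an admissibility condition, and multiply $\lambda(x)$ by $1-h(x)/2$.

The vector $N(H)$ is determined by a sequence of $n$ slots, so its entropy is at most $n\log(K+m)$. Inequality (9) with $Z=N(H)$ gives $\mathbb E\tau_I^2\le1/4$. Here $\sum_k\min\{P(k),P_{x_I}(k)\}=1-\tau_I$. Since $h$ does not depend on $x_I$, we get $\mathbb E\bar h=\mathbb Eh(x_I)\ge1/2$.

An optimal arm has $\pi^\star_a\le1$, so some $x^\star\in\mathcal B$ has $u(x^\star)\ge\mu^\star-\varepsilon$. Call an epoch *poor* if every slot has utility below $\mu^\star-2\varepsilon$. In a poor epoch, $x^\star$ beats every slot by more than $\varepsilon$. A run with $x^\star$ in slot $I$ must then charge that slot with probability at least $1-\delta$. So $\mathbb E[h(x^\star)\mid\text{pool}]\le\delta$.

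By (10), the expectation of $\Phi\,\mathbf 1\{\text{all epochs so far are poor}\}$ is multiplied by at most $3/4+\delta\le0.8$ in each epoch. Hence all epochs are poor with probability at most $|\mathcal X|\,0.8^J\le\delta$.

Finally, execute one fresh run in which the permanent offers and all sampled offers are active, and output the offer charged last. With probability at least $1-2\delta$, its utility is at least $\mu^\star-3\varepsilon$. The number of rounds is at most $1+J(m\lceil\log_2|\mathcal X|\rceil+n)+n$, which is of the stated order. ∎

## C Lower Bounds

In both proofs, the agent breaks ties by a fixed order of the arms.

**Proof of Proposition 1.** Choose $Q=2^d$ with $6T\le Q<12T$. There are $Q$ *target* arms, indexed by $\{0,1\}^d$. There are also $Q$ *groups*, and group $g$ consists of two *blocks* $(g,0)$ and $(g,1)$ of $d$ arms each.

An element of $\Theta$ is given by a target $z$ and strings $r_{g,0},r_{g,1}\in\{0,1\}^d$ with $r_{g,0}\oplus r_{g,1}=z$ for every $g$. Target $z$ has mean $1$, and the other targets have mean $0$. Block $(g,b)$ has mean vector $r_{g,b}/2$.

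An element of $\mathcal D$ is given by $\beta\in\{0,1\}^Q$ and $g^\star\in[Q]$. The blocks $(g,\beta_g)$ with $g\ne g^\star$ have cost $S$, and all other arms have cost $0$. In particular $\mu^\star=1$.

An informed learner pulls each arm of group $g^\star$ exactly $\lceil\log_2(2dT)\rceil$ times. She recovers $z$ with probability at least $1-1/T$, and then pulls it. Her regret is $O(\log^2T)$.

For the lower bound, draw $\theta$, $\beta$ and $g^\star$ independently and uniformly. Consider a reference game in which all targets yield zero and all blocks $(g,\beta_g)$, including the one in group $g^\star$, are forbidden. In each round, the arms are scanned by decreasing incentive, with ties in the fixed order, and the first arm that is not forbidden is chosen.

The strings $r_{g,1-\beta_g}$ are uniform and independent of $(z,\beta,g^\star)$. So the reference game, including its scans, is independent of $(z,g^\star)$. When a scan meets a group for the first time in the game, $\beta_g$ is still uniform, so the scan stops there with probability $1/2$. There are $T$ stops in all, so at most $2T$ groups are met in expectation. With probability at least $1-3T/Q\ge1/2$, group $g^\star$ is never met and target $z$ is never chosen.

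Couple the true and reference games with the same randomness. On this event they agree until the true agent chooses an arm of cost $S$. If he ever does, that round has regret at least $S\ge T$. If he never does, every round has regret at least $1/2$. The expected regret is therefore at least $T/4$. ∎

**Proof of Proposition 2.** Let $\theta_1=0$ and $\theta_a=1$ for $a\ge2$. Draw $a^\star$ uniformly from $\{2,\dots,K\}$. Give cost $0$ to arm $1$, cost $1/2$ to $a^\star$, and cost $2$ to every other arm. Then $\mu^\star=1/2$, and every round with $A_t\ne a^\star$ has regret at least $1/2$.

Until $a^\star$ receives a positive incentive, the game coincides with the one in which $a^\star$ also costs $2$. That game is independent of $a^\star$. In its first $t_0=\min\{T,\lfloor(K-1)/(2k)\rfloor\}$ rounds, at most $(K-1)/2$ arms are incentivized. With probability at least $1/2$, the arm $a^\star$ is not among them and is therefore not chosen. The expected regret is at least $t_0/4$. ∎
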